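\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{problem*}{Problem}

\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sxdeg}{sxdeg}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\cK{{\mathcal K}}
\def\cN{{\mathcal N}}
\def\cC{{\mathcal C}}
\def\cH{{\mathcal H}}
\def\cA{{\mathcal A}}
\def\cY{{\mathcal Y}}

\title{Lower bounds for convex parametrizations of $\Omega$-admissible matrix pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aggarwal, Gillis and Sharma look for the nearest $\Omega$-admissible matrix pair among the dissipative Hamiltonian pairs $(TQ,(J-R)Q)$, where $Q$ is free and $(T,J,R)$ satisfies linear matrix inequalities (LMIs). We ask what can be gained by replacing their constraints with an arbitrary convex set. A convex set of real $n\times n$ pairs is called a model of $\Omega$ if its relative interior consists of $\Omega$-stable pairs and represents, up to a right factor, every $\Omega$-stable pair $(E,A)$ with $E$ invertible. For $n\ge3$ and $\Omega$ in the left half-plane, we prove that every model is dissipative: after one fixed change of basis, its relative interior consists of pairs $(T,J-R)$ with $T+T^\top\succeq0$ and $R\succ0$.

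We then bound the order of the real LMIs needed by any model, for $n\ge4$ and every nonempty LMI region that does not contain the real axis. The least order is $n$ for disks, half-planes and vertical strips. For all the other regions it is at least $4\lfloor n/2\rfloor-2$, with equality for polygonal regions such as conic sectors.
\end{abstract}

\section{Introduction}

This paper is about convex descriptions of the descriptor systems $E\dot x(t)=Ax(t)+f(t)$, with $E,A\in\R^{n,n}$, whose poles lie in a prescribed region $\Omega\subseteq\C$. The pair $(E,A)$ is \emph{$\Omega$-stable} if $\det(zE-A)$ is a nonzero polynomial with all its roots in $\Omega$. It is \emph{$\Omega$-admissible} if, in addition, this polynomial has degree $\rank(E)$. The two notions agree when $E$ is invertible.

To compute a nearest $\Omega$-admissible pair, Aggarwal, Gillis and Sharma~\cite{AGS}, building on~\cite{GMS,CGS}, solve a problem of the form
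\begin{equation}\label{eq:problem}
\inf_{(T,M)\in\cK,\ Q\text{ invertible}}\ \|E-TQ\|_F^2+\|A-MQ\|_F^2 .
\end{equation}
Their set $\cK$ is convex and has a dissipative Hamiltonian (DH) structure: $T\succeq0$, $M=J-R$ with $J$ skew-symmetric and $R$ symmetric, and $(T,J,R)$ satisfies a linear matrix inequality (LMI) that depends on $\Omega$. For half-planes and vertical strips the LMIs have order $n$. For all the other regions in~\cite[Table~1]{AGS} they have order $2n$. The resulting semidefinite programs dominate the cost of the method, and reducing this cost is left open in~\cite{AGS}.

Apart from the convexity of $\cK$, the alternating scheme for~\eqref{eq:problem} makes no use of the DH structure. Since $Q$ absorbs half of the $2n^2$ degrees of freedom, there seems to be much room for a cheaper set $\cK$, perhaps a polyhedron or a set defined by second-order cones. The following definition allows for such choices.

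\begin{definition}[Model]\label{def:model}
A convex set $\cK\subseteq(\R^{n,n})^2$, with relative interior $\ri\cK$, is a \emph{model} of $\Omega$ if
\begin{enumerate}[(i)]
\item every pair in $\ri\cK$ is $\Omega$-stable, and
\item every $\Omega$-stable pair $(E,A)$ with $E$ invertible equals $(TQ,MQ)$ for some $(T,M)\in\ri\cK$ and some invertible $Q$.
\end{enumerate}
It is a \emph{partial model} if (i) holds, and (ii) holds for the pairs $(I_n,\omega I_n+N)$ with $N$ nilpotent, where $\omega$ is one fixed point of $\Omega\cap\R$.
\end{definition}

No symmetry or definiteness is assumed, and pairs with singular $E$ may or may not be represented. A set defined by linear equations and strict LMIs, with or without auxiliary variables, is its own relative interior. For such a set, being a model is necessary for parametrizing the $\Omega$-admissible pairs.

\begin{problem*}
Find the least integer $d_n(\Omega)$ such that the closure of some model of $\Omega$ can be described by real symmetric LMIs of order at most $d_n(\Omega)$. Any finite number of LMIs and of auxiliary variables is allowed.
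\end{problem*}

Throughout, $\Omega$ is a nonempty LMI region that does not contain the real axis. This excludes only $\C$ and the horizontal strips. We prove the following.
\begin{itemize}
\item \emph{Dissipativity is forced} (Theorem~\ref{thm:rigid}). If $n\ge3$ and $\Omega$ lies in the left half-plane, then, up to a fixed right factor, the relative interior of any partial model consists of pairs $(T,J-R)$ with $T+T^\top\succeq0$ and $R\succ0$.
\item \emph{LMIs of order $n$ cannot be avoided} (Theorem~\ref{thm:n}). This holds for $n\ge3$, even for partial models. In particular, linear and second-order cone constraints never suffice.
\item \emph{Order $n$ suffices only for disks, half-planes and vertical strips} (Theorems~\ref{thm:main} and~\ref{thm:exact}). For $n\ge4$, every other region has $d_n(\Omega)\ge4\lfloor n/2\rfloor-2$, and equality holds if the region is polygonal. Thus the parity of $n$ matters: for a conic sector, the answer is $2n-2$ when $n$ is even and $2n-4$ when $n$ is odd.
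\end{itemize}
Table~\ref{tab} compares these values with the LMIs of~\cite{AGS}.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
\textbf{LMI region} & \textbf{Order in \cite{AGS}} & \textbf{Least order over all models}\\ \hline
Half-plane, vertical strip & $n$ & $n$\\ \hline
Disk & $2n$ & $n$\\ \hline
Conic sector of opening less than $\pi$ & $2n$ & $4\lfloor n/2\rfloor-2$\\ \hline
Noncircular ellipse, parabola, hyperbola & $2n$ & between $4\lfloor n/2\rfloor-2$ and $2n$\\ \hline
\end{tabular}
\caption{Order of the real LMIs, for $n\ge4$.}\label{tab}
\end{table}

The closest earlier results are lower bounds on the order of the LMIs describing a given convex set. Fawzi~\cite{Faw19} showed that the $3\times3$ positive semidefinite cone has no second-order cone representation. Averkov~\cite{Ave} showed that the $n\times n$ cone needs order $n$, and Scheiderer~\cite{Sch} characterized the least order through sums of squares. We use the last two results. The difference here is that the set is not given: we only know that it avoids the unstable pairs and meets the orbits of the stable ones, and most of the work lies in recovering its geometry from this information. There are many different models. For instance, the slack-variable condition of de~Oliveira, Bernussou and Geromel~\cite{OBG} yields a model of the unit disk in which $T$ is not symmetric. Obstructions to the convexification of control problems are also studied in~\cite{Obs}. We are not aware of an earlier lower bound that applies to all models.

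Section~\ref{sec:prelim} collects the tools and normalizes the problem. Section~\ref{sec:rigid} relates arbitrary models to DH pairs. Section~\ref{sec:lower} proves the bound $4\lfloor n/2\rfloor-2$, and Section~\ref{sec:upper} constructs models that attain the bounds.

\paragraph{Notation} We write $\cl$ and $\inter$ for closure and interior, $P^*$ for the conjugate transpose of $P$, and $e_j$ for the $j$th unit vector. For real $P$ we set $\Sym(P)=(P+P^\top)/2$. The cones of real symmetric and of complex Hermitian positive semidefinite $n\times n$ matrices are $\mathbb S^n_+$ and $\mathbb H^n_+$. A cone need not contain $0$.

\section{Preliminaries}\label{sec:prelim}

We will often use the following fact. If $P$ is real and $\Sym(P)\succeq0$, then $Px=0$ implies $\Sym(P)x=0$, and hence $P^\top x=0$. Therefore
\begin{equation}\label{eq:EP}
\ker P=\ker P^\top\quad\text{and}\quad P=UP_1U^\top,
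\end{equation}
where $U$ has orthonormal columns and $P_1$ is invertible. If such a $P$ has rank one, then $P=uu^\top$ for some real $u$.

\subsection{The order of an LMI description}

The \emph{semidefinite extension degree} $\sxdeg(\cC)$ of a convex set $\cC$ is the least $d$ such that $\cC$ is an affine image of the solution set of finitely many nonstrict real LMIs of order at most $d$~\cite{Ave,Sch}. So $d_n(\Omega)$ is the minimum of $\sxdeg(\cl\cK)$ over all models $\cK$. Linear and second-order cone constraints give degree at most~$2$.

\begin{theorem}\label{thm:tools}
Let $d\ge2$.
\begin{enumerate}[(a)]
\item {\rm\cite[Lemma 1.4, Proposition 1.6, Corollary 1.9]{Sch}} The class of convex sets with $\sxdeg\le d$ is closed under linear images and preimages, finite intersections and sums, conic hulls, and closures.
\item {\rm\cite[Remark 2.12]{Sch}, see also \cite{GPT}.} If $\cC$ is a closed convex cone with $\sxdeg(\cC)\le d$, then there are finitely many semialgebraic maps $f_i:\cC\to\R^d$ such that every linear functional that is nonnegative on $\cC$ equals $\sum_if_i^\top B_if_i$ on $\cC$, for some $B_i\in\mathbb S^d_+$.
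\item {\rm\cite{Ave}} $\sxdeg(\mathbb S^n_+)=n$.
\end{enumerate}
\end{theorem}

Sets of finite degree are semialgebraic. We also recall that a semialgebraic family of nonempty sets has a semialgebraic selection, and that a semialgebraic map on an open set is $C^1$ on a dense open semialgebraic subset~\cite{BCR}.

\subsection{LMI regions and normalized models}\label{sec:normal}

An LMI region is a set $\Omega=\{z\in\C: B+Cz+C^\top\bar z\prec0\}$, with $B=B^\top$ and $C$ real. It is open, convex and symmetric about the real axis. By~\cite{CG}, a real matrix $Z$ has its spectrum in $\Omega$ if and only if there is a real $T\succ0$ such that $M=ZT$ satisfies
\[
B\otimes T+C\otimes M+C^\top\otimes M^\top\prec0 .
\]
With $M=J-R$ this is the constraint of~\cite{AGS}, whose feasible set is therefore a model.

The projection of $\Omega$ onto the real axis is the interval $\Omega\cap\R\neq\R$. The substitution $M\mapsto-M$ exchanges the (partial) models of $\Omega$ and of $-\Omega$. For the lower bounds we may thus assume that
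\begin{equation}\label{eq:beta}
\Omega\subseteq\{z:\Re(z)<\beta\}\quad\text{for some }\beta\in\R .
\end{equation}
Let $\cK$ be a partial model, with its point $\omega$. The M\"obius map $m(z)=(z-\omega)/(2\beta-\omega-z)$ preserves the upper half-plane. It sends $\omega$ to $0$, $\infty$ to $-1$, and $\Omega$ onto a subset $\Delta$ of the open unit disk. We apply it to pairs by setting
\begin{equation}\label{eq:XY}
X=(2\beta-\omega)T-M,\qquad Y=M-\omega T,\qquad
\cN=\{t(X,Y): t>0,\ (T,M)\in\ri\cK\}.
\end{equation}
Then $\cN$ is a relatively open convex cone, so $\cN+\cl\cN\subseteq\cN$. Definition~\ref{def:model} gives the following.
\begin{itemize}
\item[(N1)] For all $(X,Y)\in\cN$, the matrix $X$ is invertible and the spectrum of $YX^{-1}$ lies in $\cl\Delta\cup\{-1\}$, hence in the closed unit disk.
\item[(N2)] For every nilpotent $N\in\R^{n,n}$ there is an $X$ with $(X,NX)\in\cN$.
\end{itemize}
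If $\cK$ is a model, we have the stronger property
\begin{itemize}
\item[(N3)] For every $Z\in\R^{n,n}$ with spectrum in $\Delta$ there is an $X$ with $(X,ZX)\in\cN$.
\end{itemize}
These properties are preserved when all pairs are multiplied on the right by one invertible matrix. By Theorem~\ref{thm:tools}(a),
\begin{equation}\label{eq:degN}
\sxdeg(\cl\cN)\le\max\{2,\sxdeg(\cl\cK)\}.
\end{equation}

\section{Convex models and DH pairs}\label{sec:rigid}

In this section $n\ge3$, and $\cN$ is a relatively open convex cone satisfying (N1) and (N2). Let $\Sigma$ be the set of $s\in[-1,1]$ such that $X-sY$ is invertible for all $(X,Y)\in\cN$. By (N1), it contains $(-1,1)$.

Convexity attaches a separating vector $y$ to every vector $x$. We show that (N2) makes $y$ unique, and then that it makes $y$ a linear function of $x$ up to scaling. The use of projective geometry to produce an inner product is in the spirit of Kakutani and Mackey~\cite{KM}.

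\begin{lemma}\label{lem:unique}
For each $x\in\R^n\setminus\{0\}$ there is exactly one unit vector $y(x)$ such that $y(x)^\top Xx\ge0$ on $\cN$. It satisfies
\begin{equation}\label{eq:sep}
y(x)^\top(X-sY)x>0\quad\text{for all }(X,Y)\in\cN,\ s\in\Sigma .
\end{equation}
The map $y$ is continuous, and $y(tx)=\operatorname{sign}(t)\,y(x)$ for $t\neq0$.
\end{lemma}

\begin{proof}
For $s\in\Sigma$, the vectors $(X-sY)x$ form a relatively open convex set that omits $0$. By~\cite[Theorem 11.2]{Roc} there is a $y_s$ with $y_s^\top(X-sY)x>0$ on $\cN$.

Let $s\neq0$, and let $y\neq0$ satisfy $y^\top Xx\ge0$ on $\cN$. If $y$ and $y_s$ were linearly independent, there would be a nilpotent $N$ with $sN^\top y_s=y_s+y$. A pair $(X,NX)\in\cN$ would then give
\[
0<y_s^\top(I_n-sN)Xx=-y^\top Xx\le0 .
\]
Hence all such $y$, including $y_0$, and all the $y_s$ lie on one line. Since $-y_0^\top Xx<0$, the vector $y(x)=y_0/\|y_0\|$ is unique. The left side of~\eqref{eq:sep} is nonzero on the interval $\Sigma$ and positive at $s=0$, so it is positive on $\Sigma$. The scaling rule follows from uniqueness. So does continuity, because the defining condition is closed and the sphere is compact.
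\end{proof}

\begin{lemma}\label{lem:linear}
There is an invertible $G\in\R^{n,n}$ such that $y(x)=Gx/\|Gx\|$ for all $x\ne0$.
\end{lemma}

\begin{proof}
Let $\hat y$ be the continuous self-map of the real projective space of dimension $n-1$ induced by $y$.

\emph{Collinear points have collinear images.} Otherwise, after rescaling, there are nonzero vectors with $x_1+x_2+x_3=0$ such that the $y_i=y(x_i)$ are linearly independent. Define $N$ by
\[
N^\top y_1=2(y_1-y_3),\qquad N^\top y_2=2(y_3-y_2),\qquad N^\top y_3=y_1-y_2,
\]
and $N^\top=0$ on a complement of their span. It is nilpotent, because $N^\top$ maps
\[
y_3\ \mapsto\ y_1-y_2\ \mapsto\ 2y_1+2y_2-4y_3\ \mapsto\ 0 .
\]
With $(s_1,s_2,s_3)=(\frac12,-\frac12,0)$ we have $(I_n-s_iN^\top)y_i=y_3$ for each $i$. For a pair $(X,NX)\in\cN$, inequality~\eqref{eq:sep} gives $y_3^\top Xx_i>0$ for $i=1,2,3$. This is impossible, since these three numbers sum to zero.

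\emph{The map $\hat y$ is injective.} By the Borsuk--Ulam theorem there is no odd continuous map from the $2$-sphere to the circle. So $\hat y$ maps no projective plane into a line.

Suppose that two points $p_1\ne p_2$ have the same image $o$, and let $\Pi$ be a plane containing them. Since $\hat y$ is continuous and nonconstant on $\Pi$, there is a $p\in\Pi$ off the line $p_1p_2$ with $\hat y(p)\neq o$. The lines $L_1=pp_1$ and $L_2=pp_2$ are both mapped into the line $L$ through $o$ and $\hat y(p)$. The set $W=\{q\in\Pi:\hat y(q)\notin L\}$ is nonempty and open in $\Pi$. If $a\in L_1$ and $b\in L_2$ are collinear with some $q\in W$, then $\hat y(a)=\hat y(b)$, since otherwise $\hat y(q)\in L$.

Given $b\in L_2\setminus\{p\}$, choose $q\in W$ and let $a\ne p$ be the point where the line $qb$ meets $L_1$. For $b'\in L_2$ near $b$, the line $ab'$ still meets $W$, so $\hat y(b')=\hat y(a)=\hat y(b)$. Thus $\hat y$ is locally constant on the connected set $L_2\setminus\{p\}$, and hence constant on $L_2$. This contradicts $\hat y(p)\ne\hat y(p_2)$.

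By invariance of domain, a continuous injection between closed connected manifolds of equal dimension is onto. So $\hat y$ is a bijection that maps lines onto lines. As $n\ge3$, the fundamental theorem of projective geometry shows that $\hat y$ is induced by an invertible matrix $G$. Then $y(x)=\pm Gx/\|Gx\|$. The sign is constant by continuity, and we absorb it in~$G$.
\end{proof}

From now on we multiply all pairs on the right by $G^{-1}$. Then~\eqref{eq:sep} says that
\begin{equation}\label{eq:acc}
\Sym(X-sY)\succ0\ \text{ on }\cN\ \text{ for }s\in\Sigma,\qquad\text{and hence}\qquad \Sym(X\pm Y)\succeq0\ \text{ on }\cl\cN .
\end{equation}

\begin{theorem}\label{thm:rigid}
Let $n\ge3$, let $\Omega$ satisfy~\eqref{eq:beta}, and let $\cK$ be a partial model of $\Omega$. There is an invertible $Q_0$ such that every pair in $\ri\cK$ has the form $(TQ_0,(J-R)Q_0)$ with
\[
J^\top=-J,\qquad R^\top=R,\qquad\Sym(T)\succeq0,\qquad R+\beta\Sym(T)\succ0 .
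\]
In particular, we can have $R\succ0$ when $\Omega$ lies in the left half-plane.
\end{theorem}

\begin{proof}
Take $Q_0=G$. By~\eqref{eq:XY}, $X+Y=2(\beta-\omega)T$ and $X-Y=2(\beta T-M)$. Since $\beta\notin\Omega$, we have $1\in\Sigma$. The claim is now~\eqref{eq:acc}, with $R=-\Sym(M)$ and $J=M+R$.
\end{proof}

\begin{remark}{\rm
The symmetry of $T$ is not forced. Lyapunov's theorem applied to $Z^{-1}$ shows that $\{(T,M):\Sym(T)\succ0,\ M=M^\top\prec0\}$ is a model of the left half-plane, and there $T$ ranges over an open set.}
\end{remark}

Theorem~\ref{thm:rigid} bounds a model from the outside. The next lemma bounds it from the inside.

\begin{lemma}\label{lem:rankone}
If $(0,Y)\in\cl\cN$, then $Y=0$. For every $u\in\R^n$ there is a $\theta\in[-1,1]$ such that $(uu^\top,\theta uu^\top)\in\cl\cN$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:rank}
\rank(2X-Y)\le\rank(X)\quad\text{for all }(X,Y)\in\cl\cN .
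\end{equation}
Fix $(X_0,Y_0)\in\cN$, and put $P=2X-Y$ and $P_0=2X_0-Y_0$. By (N1),
\[
|\det(P_0+tP)|\le3^n|\det(X_0+tX)|\quad\text{for all }t\ge0 .
\]
The polynomial on the right has degree at most $\rank(X)$. By~\eqref{eq:EP} and~\eqref{eq:acc}, $P=UP_1U^\top$ with $P_1$ invertible, and the compression of $P_0$ to $\ker P$ is invertible. So the polynomial on the left has degree exactly $\rank(P)$. This proves~\eqref{eq:rank} and the first claim.

Let $u\neq0$, and let $N$ be nilpotent with kernel $\R u$. By (N2), $\cN$ contains a pair $(X_t,tNX_t)$ of norm one for every $t>0$. Let $(X,Y)$ be a limit point as $t\to\infty$. Then $NX=0$, and $X\ne0$ by the first claim. So $X$ has range $\R u$, and by~\eqref{eq:EP} we may rescale the pair so that $X=uu^\top$. By~\eqref{eq:rank} and~\eqref{eq:EP}, $2X-Y$ is symmetric. Hence $Y$ is symmetric, and $-uu^\top\preceq Y\preceq uu^\top$ by~\eqref{eq:acc}.
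\end{proof}

\begin{theorem}\label{thm:n}
Let $n\ge3$, and let $\Omega$ be a nonempty LMI region that does not contain $\R$. Every partial model $\cK$ of $\Omega$ satisfies $\sxdeg(\cl\cK)\ge n$.
\end{theorem}

\begin{proof}
By~\eqref{eq:acc} and Lemma~\ref{lem:rankone}, the linear map $(X,Y)\mapsto\Sym(X)$ takes $\cl\cN$ onto $\mathbb S^n_+$. Apply Theorem~\ref{thm:tools}(a),(c) and~\eqref{eq:degN}.
\end{proof}

\section{LMI regions that require larger LMIs}\label{sec:lower}

We now use the nonreal boundary points of the region. At each of them, a model contains complex rank-one matrices in its closure. These force LMIs of order $2n-2$ unless certain phases cancel, and the cancellation forces the boundary to be a circle.

We begin with the criterion that produces the number $2n-2$. The idea of expanding a semialgebraic sum of squares at a generic smooth point is taken from~\cite{Faw21}.

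\begin{lemma}\label{lem:slack}
Let $n\ge3$, and let $\cC$ be a closed convex cone with $\sxdeg(\cC)<2n-2$. Let $\cA,\cY\subseteq\C^n\setminus\{0\}$ be dense, open and semialgebraic. Let points $P_a\in\cC$ and linear functionals $\ell_y$, nonnegative on $\cC$, depend semialgebraically on $a\in\cA$ and $y\in\cY$. Suppose that
\[
\ell_y(P_a)=c(a,y)\,|y^*a|^2
\]
with $c$ real and continuous. Then there are dense open sets $\cA'\subseteq\cA$ and $\cY'\subseteq\cY$ such that $c(a,y)=0$ whenever $a\in\cA'$, $y\in\cY'$ and $y^*a=0$.
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:tools}(b) with $d=2n-3$. Choose the matrices $B_i$ semialgebraically in $y$ and take their square roots. This gives a finite sum
\begin{equation}\label{eq:sos}
c(a,y)\,|y^*a|^2=\sum_l g_l(a,y)^2,\qquad g_l(a,y)=f_l(a)^\top h_l(y),
\end{equation}
where $f_l$ and $h_l$ are semialgebraic with values in $\R^d$. Choose $\cY'$ so that all $h_l$ are continuous on it. Choose $\cA'$ so that all $f_l$ are $C^1$ on it, and so that it avoids the boundaries of their zero sets.

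Suppose that $a_0\in\cA'$, $y_0\in\cY'$, $y_0^*a_0=0$ and $c(a_0,y_0)\ne0$. At $(a_0+ty_0,y_0)$ the sum~\eqref{eq:sos} is of exact order $t^2$. So some term $g=f^\top h$ has a nonzero gradient in $a$ at $(a_0,y_0)$, where we view $\C^n$ as $\R^{2n}$. In particular $f$ does not vanish identically near $a_0$, and so $f(a_0)\ne0$.

Let $y$ be close to $y_0$ and orthogonal to $a_0$. By~\eqref{eq:sos}, $g(\cdot,y)$ vanishes on the complex hyperplane $y^\perp$ near $a_0$. Hence $h(y)\perp f(a_0)$, and the gradient $Df(a_0)^\top h(y)$ is a complex multiple of $y$. It is nonzero by continuity. Thus the real subspace
\[
V=Df(a_0)^\top\big(f(a_0)^\perp\big),\qquad \dim_\R V\le d-1,
\]
contains a nonzero vector of every complex line of $a_0^\perp$ that is close to $\C y_0$. These complex lines form a set of real dimension $2(n-2)$, while the real lines of $V$ form a set of dimension at most $d-2$. A semialgebraic map does not increase dimension, so $d\ge2n-2$, a contradiction.
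\end{proof}

In the next three lemmas we make the following assumption.
\begin{itemize}
\item[(A)] $n=2k\ge4$, the relatively open convex cone $\cN$ satisfies (N1), (N3) and~\eqref{eq:acc}, and $\sxdeg(\cl\cN)<2n-2$.
\end{itemize}
Let $\partial^+\Delta$ be the part of the boundary of $\Delta$ in the open upper half-plane. For $\lambda\in\partial^+\Delta$, the map $(X,Y)\mapsto\lambda X-Y$ is a real-linear bijection onto $\C^{n,n}$. We denote the image of $\cl\cN$ by $\cC_\lambda$. It is a closed convex cone with $\sxdeg(\cC_\lambda)<2n-2$.

\begin{lemma}\label{lem:complex}
Assume {\rm(A)}, and let $\lambda\in\partial^+\Delta$.
\begin{enumerate}[(a)]
\item There are a dense open set $\cY\subseteq\C^n$, on which $y$ and $\bar y$ are linearly independent, and a continuous semialgebraic function $\alpha:\cY\to\C\setminus\{0\}$, such that $\Re(\alpha(y)\,y^*Py)\ge0$ for all $P\in\cC_\lambda$ and $y\in\cY$.
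\item For every $a\in\C^n\setminus\{0\}$ there is a $\varphi$ with $|\varphi|=1$ and $\varphi aa^*\in\cC_\lambda$. Any such $\varphi$ has $\Im(\varphi)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: separation.} Since $\Omega$ is convex, $\lambda$ is a limit of nonreal points $z\notin\cl\Delta$. For such $z$ and for $y\ne0$, the vectors $(zX-Y)^*y$ with $(X,Y)\in\cN$ form a convex cone that omits $0$, by (N1). Separating it from $0$ and letting $z\to\lambda$, we obtain a unit vector $x(y)\in\C^n$ such that
\begin{equation}\label{eq:csep}
\Re\big(y^*Px(y)\big)\ge0\quad\text{for all }P\in\cC_\lambda .
\end{equation}
We choose $x(y)$ semialgebraically. It is then continuous on a dense open semialgebraic set $\cY$, on which we may assume that $y$ and $\bar y$ are independent. We claim that
\begin{equation}\label{eq:null}
P\in\cC_\lambda,\quad y\in\cY,\quad y^*P=0\quad\Longrightarrow\quad Px(y)=0 .
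\end{equation}
Indeed, apply~\eqref{eq:csep} at $y+\varepsilon\eta$, divide by $\varepsilon$ and let $\varepsilon\downarrow0$. This gives $\Re(\eta^*Px(y))\ge0$ for all $\eta\in\C^n$.

\emph{Step 2: the form of $x(y)$.} Let $y\in\cY$ and $x=x(y)$. By Lemma~\ref{lem:rankone}, for each $u\in\R^n$ there is a $\theta\in[-1,1]$ with
\begin{equation}\label{eq:test}
\Re\big[(\lambda-\theta)(y^*u)(u^\top x)\big]\ge0 .
\end{equation}
Note that $u\mapsto y^*u$ maps $\R^n$ onto $\C$. Suppose that $x$ is not in the span of $y$ and $\bar y$. Then there is a real $u_0$ with $y^*u_0=0\ne u_0^\top x$, and a real $w$ with $(y^*w)(u_0^\top x)=i$. For $u=u_0+\varepsilon w$, the left side of~\eqref{eq:test} is $-\varepsilon\Im(\lambda)+O(\varepsilon^2)$, a contradiction. Hence
\[
x(y)=\alpha(y)\,y+\gamma(y)\,\bar y,
\]
with $\alpha$ and $\gamma$ continuous and semialgebraic. Moreover $\alpha(y)\ne0$. Otherwise $(y^*u)(u^\top x)=\gamma(y)(y^*u)^2$ would take the value $i$, again contradicting~\eqref{eq:test}.

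\emph{Step 3: a Jordan chain on the boundary.} Let $\xi_1\in\cY$ be arbitrary. Choose $\xi_2,\dots,\xi_k\in\cY$ so that the $\xi_j$ and the $\bar\xi_j$ form a basis of $\C^n$, and put $\xi_0=0$. Define a real matrix $Z$ by
\[
\xi_j^*Z=\lambda\xi_j^*+\xi_{j-1}^*,\qquad \xi_j^\top Z=\bar\lambda\xi_j^\top+\xi_{j-1}^\top\qquad(j=1,\dots,k).
\]
Replacing $\lambda$ by nearby points of $\Delta$ shows that $Z$ is a limit of matrices covered by (N3). We normalize the corresponding pairs and pass to a limit. This gives $(X,ZX)\in\cl\cN$, with $X\ne0$ by Lemma~\ref{lem:rankone}. Put $Y=ZX$ and $P=(\lambda I_n-Z)X$. Then $P\in\cC_\lambda$ and $P\ne0$.

We show by induction that $X^\top\xi_j=0$ for $0\le j<k$. Let $1\le j<k$ and assume $X^\top\xi_{j-1}=0$. Then $\xi_j^*P=-\xi_{j-1}^*X=0$. By~\eqref{eq:null}, the vector $x=x(\xi_j)$ satisfies $Px=0$. So $w=Xx$ satisfies $Zw=\lambda w$. This implies
\[
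\xi_j^*w=\xi_{j+1}^*(Z-\lambda I_n)w=0 .
\]
It also implies $\xi_j^\top w=0$, because $\xi_j^\top$ is a generalized left eigenvector for $\bar\lambda\ne\lambda$. By Step~2, $x^*Xx=0$.

The two matrices $\Sym(X\pm Y)$ are positive semidefinite, and their quadratic forms at $x$ sum to zero. So both annihilate $x$. It follows that $X^\top x=-Xx$ and $Y^\top x=-Yx$, and therefore $P^\top x=-Px=0$. Since $X^\top$ annihilates $\xi_{j-1}$ and $\bar\xi_{j-1}$, we get
\[
0=X^\top(\lambda I_n-Z^\top)x=\alpha(\xi_j)(\lambda-\bar\lambda)X^\top\xi_j ,
\]
which completes the induction.

Consequently $\xi_j^*P=0$ for $j\le k$, and $\xi_j^\top P=0$ for $j<k$. Let $a\neq0$ be orthogonal to the $n-1$ vectors $\xi_1,\dots,\xi_k,\bar\xi_1,\dots,\bar\xi_{k-1}$. Then $P$ has range $\C a$. The vectors $a$ and $\bar a$ are independent, since otherwise $a$ would also be orthogonal to $\bar\xi_k$. So they span the orthogonal complement of $\{\xi_j,\bar\xi_j:j<k\}$. By~\eqref{eq:EP}, $X$ annihilates $\xi_j$ and $\bar\xi_j$ for $j<k$, and so does $P$. Hence
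\[
P=a(\kappa_1a^*+\kappa_2a^\top)\quad\text{with }(\kappa_1,\kappa_2)\ne(0,0).
\]

\emph{Step 4: the conjugate terms vanish.} Since $k\ge2$, the vector $\xi_1$ is orthogonal to $a$ and $\bar a$. Apply~\eqref{eq:csep} to this $P$ at $y=\xi_1+\varepsilon\eta$, divide by $\varepsilon^2$ and let $\varepsilon\downarrow0$. With $p=a^*\eta$, $q=a^\top\eta$, $\alpha=\alpha(\xi_1)$ and $\gamma=\gamma(\xi_1)$, we obtain
\[
\Re\Big[\bar p\,\big(\alpha\kappa_1p+\gamma\kappa_2\bar p+\alpha\kappa_2q+\gamma\kappa_1\bar q\big)\Big]\ge0 .
\]
Here $(p,q)$ ranges over all of $\C^2$. So the part that is real-linear in $q$ vanishes identically, that is, $\alpha\kappa_2=\gamma\kappa_1=0$. Since $\alpha\ne0$, we get $\kappa_2=0$, then $\kappa_1\ne0$, and then $\gamma(\xi_1)=0$. As $\xi_1\in\cY$ was arbitrary, this proves~(a).

We have also shown that $\kappa_1aa^*\in\cC_\lambda$. Every $a$ that is independent of $\bar a$ arises as in Step~3 from some basis $\{\xi_j,\bar\xi_j\}$, and this basis can be perturbed so that all $\xi_j$ lie in $\cY$. So the first claim of (b) holds for a dense set of $a$, and by closedness for all $a$. Finally, if $\lambda X-Y=\varphi aa^*$, then taking symmetric parts gives
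\[
\lambda\Sym(X)-\Sym(Y)=\varphi\,\Re(aa^*)\ne0 .
\]
By~\eqref{eq:acc}, $\Sym(X)$ is positive semidefinite, and it is nonzero because otherwise $\Sym(Y)$ would vanish as well. Comparing imaginary parts gives $\Im(\varphi)>0$.
\end{proof}

\begin{lemma}\label{lem:phase}
Assume {\rm(A)}. For each $\lambda\in\partial^+\Delta$ there is exactly one $\varphi_\lambda$ of modulus one such that $\varphi_\lambda aa^*\in\cC_\lambda$ for all $a\in\C^n$. It depends continuously on $\lambda$, and $\Re(\alpha(y)\varphi_\lambda)=0$ on $\cY$, where $\alpha$ and $\cY$ are as in Lemma~\ref{lem:complex}.
\end{lemma}

\begin{proof}
Let $\varphi(a)$ be any semialgebraic selection in Lemma~\ref{lem:complex}(b). It is continuous on a dense open semialgebraic set $\cA$. Apply Lemma~\ref{lem:slack} with $P_a=\varphi(a)aa^*$ and $\ell_y(P)=\Re(\alpha(y)y^*Py)$. It gives
\begin{equation}\label{eq:zero}
\Re\big(\alpha(y)\varphi(a)\big)=0\quad\text{whenever }a\in\cA',\ y\in\cY',\ y^*a=0 .
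\end{equation}
Given $a_1,a_2\in\cA'$, take a nonzero vector orthogonal to both and perturb it to a vector $y\in\cY'$. The orthogonal projections $a_1',a_2'$ of $a_1,a_2$ onto $y^\perp$ are close to $a_1,a_2$, so they lie in $\cA'$. By~\eqref{eq:zero}, $\varphi(a_1')=\pm\varphi(a_2')$. The sign is $+$ because both have positive imaginary part. Letting the perturbation tend to zero gives $\varphi(a_1)=\varphi(a_2)$.

So $\varphi$ has a constant value $\varphi_\lambda$ on $\cA'$, and by closedness $\varphi_\lambda aa^*\in\cC_\lambda$ for all $a$. The same perturbation argument shows that the vectors $y\in\cY'$ orthogonal to some $a\in\cA'$ are dense. Hence $\Re(\alpha(y)\varphi_\lambda)=0$ on $\cY$.

This relation and $\Im(\varphi_\lambda)>0$ determine $\varphi_\lambda$. Since the argument applies to every constant selection, $\varphi_\lambda$ is unique. If $\lambda_j\to\lambda$ in $\partial^+\Delta$, every limit point of $\varphi_{\lambda_j}$ has the defining property of $\varphi_\lambda$, because $\cl\cN$ is closed. This gives continuity.
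\end{proof}

\begin{lemma}\label{lem:circle}
Assume {\rm(A)}. Each connected component of $\partial^+\Delta$ lies on a circle centered on the real axis or on a vertical line.
\end{lemma}

\begin{proof}
For each $\mu\in\partial^+\Delta$, Lemmas~\ref{lem:complex}(a) and~\ref{lem:phase} provide a vector $y_\mu$, independent of $\bar y_\mu$, and a sign $\sigma_\mu\in\{\pm1\}$ such that
\begin{equation}\label{eq:dualmu}
\Re\big[i\sigma_\mu\bar\varphi_\mu\,y_\mu^*(\mu X-Y)y_\mu\big]\ge0\quad\text{on }\cl\cN .
\end{equation}
Let $\lambda\in\partial^+\Delta$, and let $(X,Y)\in\cl\cN$ be the pair with $\lambda X-Y=\varphi_\lambda aa^*$. Conjugating this identity and interpolating linearly gives
\[
\mu X-Y=\frac{(\mu-\bar\lambda)\varphi_\lambda\,aa^*-(\mu-\lambda)\bar\varphi_\lambda\,\bar a\bar a^*}{2i\,\Im(\lambda)} .
\]
We insert this in~\eqref{eq:dualmu}, first for an $a$ with $y_\mu^*a\ne0=y_\mu^*\bar a$, and then for its conjugate. The result is
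\[
\sigma_\mu\Re\big[\bar\varphi_\mu\varphi_\lambda(\mu-\bar\lambda)\big]\ge0,\qquad
\sigma_\mu\Re\big[\bar\varphi_\mu\bar\varphi_\lambda(\mu-\lambda)\big]\le0 .
\]
Both real parts change sign when $\lambda$ and $\mu$ are exchanged. So if $\sigma_\lambda=\sigma_\mu$, both vanish, and the quotient of the two brackets is real. This means that $\mu$ lies on
\[
\Gamma_\lambda=\Big\{z:\ \bar\varphi_\lambda^{\,2}\,\frac{z-\lambda}{z-\bar\lambda}\in\R\cup\{\infty\}\Big\}.
\]
The set $\Gamma_\lambda$ is a circle or line through $\lambda$ and $\bar\lambda$. So it is a circle centered on the real axis or a vertical line. If $\sigma_\lambda=\sigma_\mu$ and $\lambda\ne\mu$, then $\Gamma_\lambda$ and $\Gamma_\mu$ both contain $\lambda,\bar\lambda,\mu$, and so they coincide. Hence $\lambda\mapsto\Gamma_\lambda$ takes at most two values. Its level sets are closed, since $\varphi_\lambda$ is continuous. It is therefore constant on each component of $\partial^+\Delta$.
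\end{proof}

\begin{theorem}\label{thm:main}
Let $n\ge4$, and let $\Omega$ be a nonempty LMI region that does not contain $\R$. If $\Omega$ is not a disk, a half-plane or a vertical strip, then
\[
d_n(\Omega)\ge4\lfloor n/2\rfloor-2 .
\]
\end{theorem}

\begin{proof}
Suppose that some model has smaller degree. Normalize it as in Sections~\ref{sec:normal} and~\ref{sec:rigid}. If $n$ is even, then (A) holds by~\eqref{eq:degN}.

If $n$ is odd, let $\cN'$ consist of the pairs $(X',Y')$ of leading principal submatrices of order $n-1$ of the pairs in $\cN$. As a linear image of $\cN$, it is a relatively open convex cone, and $\sxdeg(\cl\cN')<2(n-1)-2$. It satisfies (N3), as is seen by taking $Z=\operatorname{diag}(Z',0)$. To check (N1), note first that $X'$ is invertible, since $\Sym(X')\succ0$. By Lemma~\ref{lem:rankone}, there is a $\theta$ such that $(X,Y)+t(e_ne_n^\top,\theta e_ne_n^\top)\in\cN$ for all $t>0$. The eigenvalues of this pair are the roots of
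\[
t^{-1}\det(zX-Y)+(z-\theta)\det(zX'-Y').
\]
Letting $t\to\infty$ shows that the eigenvalues of $(X',Y')$ lie in the closed set $\cl\Delta\cup\{-1\}$. Normalizing $\cN'$ as in Section~\ref{sec:rigid}, we obtain (A) in the even dimension $n-1\ge4$.

In both cases Lemma~\ref{lem:circle} applies. Since $m$ is a real M\"obius map, its conclusion also holds for the part $\partial^+\Omega$ of the boundary of $\Omega$ in the upper half-plane.

We claim that $\partial^+\Omega$ is connected. The recession cone of $\Omega$ is convex, symmetric about the real axis, and contained in $\{\Re(z)\le0\}$. It is not the imaginary axis, because $\Omega$ is not a vertical strip. So the angles in $(0,\pi)$ for which the ray from $\omega$ leaves $\Omega$ form an interval. The exit point depends continuously on the angle, and the claim follows.

Thus $\partial^+\Omega$ lies on a single semicircle or vertical half-line. This curve divides the upper half-plane into two connected parts, each of which is contained in $\Omega$ or disjoint from it. Since $\Omega$ is open, convex, symmetric, nonempty and different from $\C$, it is a disk or a half-plane. This contradicts the hypothesis.
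\end{proof}

\section{Models of least order in DH form}\label{sec:upper}

We call $\Omega$ \emph{polygonal} if it is a finite intersection of open half-planes, not necessarily vertical. Such a region can be described by Hermitian LMIs of order $n$. The first lemma gives the cost of writing these over the reals.

\begin{lemma}\label{lem:herm}
For $n\ge2$, $\sxdeg(\mathbb H^n_+)\le2n-2$.
\end{lemma}

\begin{proof}
The cone $\mathbb H^n_+$ is generated by the matrices $aa^*$ with $a_1$ real. Such a matrix is a linear function of $ww^\top$, where $w=(\Re a_1,\dots,\Re a_n,\Im a_2,\dots,\Im a_n)^\top$. This linear function maps $\mathbb S^{2n-1}_+$ onto $\mathbb H^n_+$, and it does not involve the entry $\Re(a_2)\Im(a_2)$. A symmetric matrix with one unspecified pair of off-diagonal entries has a positive semidefinite completion if and only if its two maximal specified principal submatrices are positive semidefinite~\cite{GJSW}. Here both have order $2n-2$.
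\end{proof}

When $n$ is odd, every real matrix has a real eigenvector, and this allows us to use a smaller cone. Let $\cH\subseteq\mathbb H^n_+$ be the convex cone generated by the matrices $aa^*$ such that $a$ has a zero entry, or $a$ has at most one nonreal entry. It is a sum of $n$ copies of $\mathbb H^{n-1}_+$ and $n$ linear images of $\mathbb S^{n+1}_+$. Hence
\begin{equation}\label{eq:degH}
\sxdeg(\cl\cH)\le\max\{2n-4,\,n+1\}=2n-4\quad\text{for }n\ge5 .
\end{equation}
For $n\ge3$, the cone $\cH$ spans the Hermitian matrices, so it has interior points.

\begin{lemma}\label{lem:odd}
Let $n\ge3$, let $H\succ0$ be Hermitian, and let $u\in\R^n\setminus\{0\}$. Then $H+buu^\top\in\inter\cH$ for all large $b$.
\end{lemma}

\begin{proof}
It suffices to prove membership in $\cH$, and then to apply this to $H-\varepsilon H_0$ with $H_0\in\inter\cH$ and $\varepsilon>0$ small. Scale $u$ so that $u_j=1$ for some $j$, and put $F=I_n-ue_j^\top$. Then $e_j^\top F=0$ and
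\[
H=FHF^\top+wu^\top+uw^*+H_{jj}uu^\top,\qquad w=FHe_j .
\]
We have $w_j=0$. The matrix $FHF^\top$ has zero $j$th row and column, and it is positive definite on the other coordinates. Write $w=v_0+\dots+v_n$, where $v_0=\Re(w)$ and $v_l=i\,\Im(w_l)e_l$ for $l\ge1$. For $t>0$, each vector $a_l=tu+v_l/t$ has at most one nonreal entry, and
\[
H+buu^\top=\sum_{l=0}^na_la_l^*+\Big(FHF^\top-t^{-2}\sum_{l=0}^nv_lv_l^*\Big)+\big(b+H_{jj}-(n+1)t^2\big)uu^\top .
\]
For $t$ large, the middle term is positive semidefinite with zero $j$th row, so it lies in $\cH$. For $b$ large, so does the last term.
\end{proof}

\begin{theorem}\label{thm:exact}
Let $\Omega$ be a nonempty LMI region that does not contain $\R$.
\begin{enumerate}[(a)]
\item If $\Omega$ is a disk, a half-plane or a vertical strip, and $n\ge3$, then $d_n(\Omega)=n$.
\item If $\Omega$ is polygonal but not a half-plane or a vertical strip, and $n\ge4$, then $d_n(\Omega)=4\lfloor n/2\rfloor-2$.
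\end{enumerate}
\end{theorem}

\begin{proof}
The lower bounds are Theorems~\ref{thm:n} and~\ref{thm:main}.

(a) For half-planes and vertical strips, the LMIs of~\cite[Table~1]{AGS} split into blocks of order $n$. The Cayley transform $z\mapsto q+r(1+z)/(1-z)$ maps the left half-plane onto the disk with center $q\in\R$ and radius $r$. It turns the DH model of the left half-plane into the following model of the disk:
\begin{equation}\label{eq:disk}
\big\{\big(T+R-J,\ q(T+R-J)+r(T-R+J)\big):\ T\succ0,\ R\succ0,\ J^\top=-J\big\}.
\end{equation}

(b) Write $\Omega=\{z:\Re(c_lz)<\delta_l,\ l=1,\dots,L\}$. For real $T=T^\top$ and $M=J-R$, define the Hermitian matrices
\[
H_l(T,M)=\delta_lT-\tfrac12\big(c_lM+\bar c_lM^\top\big)=\delta_lT+\Re(c_l)R-i\,\Im(c_l)J .
\]
Let $\cH_n=\mathbb H^n_+$ if $n$ is even and $\cH_n=\cH$ if $n$ is odd, and let
\[
\cK=\{(T,M):\ T\succ0,\ H_l(T,M)\in\inter\cH_n\text{ for all }l\}.
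\]
This set is convex and relatively open. If $(T,M)\in\cK$ and $x^*M=zx^*T$ with $x\ne0$, then $0<x^*H_lx=(\delta_l-\Re(c_lz))\,x^*Tx$ for all $l$. So $z\in\Omega$, which is condition (i) of Definition~\ref{def:model}.

For condition (ii), let $Z=AE^{-1}$ have its spectrum in $\Omega$. By scaling the real Jordan form, we can write $Z=WZ_0W^{-1}$ with $W$ real and $Z_0$ as close as we wish to a fixed real normal matrix with the same spectrum. Then $T=WW^\top$ gives
\[
H_l(T,ZT)=WH_l(I_n,Z_0)W^\top\succ0\quad\text{for all }l .
\]
If $n$ is even, this means $(T,ZT)\in\cK$. If $n$ is odd, let $Zu=\theta u$ with $u\ne0$ and $\theta$ real. Replacing $T$ by $T+buu^\top$ adds $b(\delta_l-\Re(c_l\theta))uu^\top$ to $H_l(T,ZT)$, and $\delta_l-\Re(c_l\theta)>0$ since $\theta\in\Omega$. By Lemma~\ref{lem:odd}, the new pair lies in $\cK$ for large $b$. In both cases $Q=T^{-1}E$ gives~(ii).

So $\cK$ is a model. Its closure is given by $T\succeq0$ and $H_l(T,M)\in\cl\cH_n$. By Lemma~\ref{lem:herm}, \eqref{eq:degH} and Theorem~\ref{thm:tools}(a), it has degree at most $2n-2$ for even $n$ and at most $2n-4$ for odd~$n$.
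\end{proof}

\begin{remark}{\rm
The constraints on $(T,J,R)$ in~\eqref{eq:disk} are those of the Hurwitz case. So the classical Cayley transform makes a projected gradient step for a disk cost two symmetric eigenvalue decompositions and a few matrix products, that is, $O(n^3)$ operations. For $n\ge4$, Theorem~\ref{thm:main} shows that no model reduces a sector of opening less than $\pi$, a noncircular ellipse, a parabola or a hyperbola to real LMIs of order $n$. The restriction to real LMIs matters, since polygonal regions have models with complex Hermitian LMIs of order $n$.}
\end{remark}

\section{Conclusion}

For $n\ge3$ and regions in the left half-plane, the dissipativity in the parametrization of~\cite{AGS} is a consequence of its convexity. For $n\ge4$, the LMIs in~\cite[Table~1]{AGS} have the least possible order for half-planes and vertical strips. Their order can be halved for disks. For the remaining regions of Table~\ref{tab}, no model lowers it by more than two when $n$ is even, or by more than four when $n$ is odd, and these savings are attained for sectors. These are bounds on the order of the LMIs, not on the running time of algorithms.

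Three questions are not settled here. The first is the exact value of $d_n(\Omega)$ for curved regions other than disks. The second is the case of horizontal strips, where Lemma~\ref{lem:unique} has no real points outside $\Omega$ to work with. The third is whether the bounds persist for convex sets whose relative interior represents only a dense subset of the $\Omega$-stable pairs.

\end{document}
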